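\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lecx}{\le_{\rm cx}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sub-Poisson random vectors: Convex comparison, suprema, and negatively dependent counts}
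\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Talagrand's sub-Gaussian comparison theorem to infinitely divisible laws. Let $Y$ be a symmetric infinitely divisible vector such that the jumps of each linear statistic of $Y$ are at most $\kappa$ times the standard deviation of that statistic. We prove that every random vector whose moment generating function is bounded by that of $Y$ is dominated by $C(1+\kappa^2)Y$ in the convex order, where $C$ is universal. The dimension and the directions of the jumps are arbitrary, and individual jumps may be arbitrarily rare. In the worst case a factor of order at least $\kappa$ is necessary. The proof also determines the expected suprema of $Y$, within a factor of order $1+\kappa^2$, by a rate--distortion formula. As an application, every centered strongly Rayleigh vector is dominated by a multiple of a Poisson field of independent dipoles with the same covariance. The multiple depends only on the largest effective resistance across an edge of the covariance network. It is bounded uniformly in the volume for stationary binary fields whose correlations span at least three dimensions.
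\end{abstract}

\noindent{\bf Keywords:} convex order, infinitely divisible distribution, majorising measure, rate--distortion function, strongly Rayleigh measure

\section{Introduction}

A bound on the moment generating function of a random vector controls one linear statistic at a time, whereas applications usually concern norms and suprema. In the Gaussian setting the first kind of control implies the second. Talagrand \cite{Tal87} proved that the expected supremum of a sub-Gaussian process is at most a universal multiple of its Gaussian counterpart. Building on work of Liu \cite{Liu}, van Handel \cite{vH} extended this to all convex functions. The extension is an ingredient in the solution of Talagrand's convexity problem \cite{HST}, and has a short proof due to Song and Talagrand \cite{ST}.

For count data the natural reference is a Poisson law. Leskel\"a and V\"alimaa \cite{LV} developed the scalar theory of sub-Poisson distributions, and one may ask whether it has a comparison theorem of the same strength. Lata{\l}a and Tkocz \cite{LT} compare suprema when the reference vector is a series with independent coefficients whose moments grow regularly. This covers Skellam coefficients with variances bounded away from zero, but not sparse models built from many rare events. Suprema of general infinitely divisible processes are characterised by the decomposition theorem of Bednorz and Martynek \cite{BM}; see also \cite{Tal21}. One part of that decomposition is a positive process defined by the individual jumps, so it does not directly apply to a vector known only through a Laplace transform bound. For the related sub-Gamma class, convex comparison meets dimensional obstructions \cite{KC}.

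We prove a comparison theorem for symmetric infinitely divisible reference vectors with bounded jumps. Its constant depends on a single parameter, the size of the largest jump in the Mahalanobis norm. This parameter may stay bounded while the dimension grows and the rate of every jump tends to zero. The main new step is a bound on the growth of a rate--distortion function between two consecutive scales. It is obtained by varying the temperature and the Poisson intensity of a free energy simultaneously.

We apply the theorem to strongly Rayleigh vectors \cite{BBL}, which include determinantal processes with Hermitian kernels. The concentration inequalities in \cite{PP,AK} treat nonlinear functions of these vectors at the variance scale of independent sampling. Those in \cite{BD,BGST} use the true variance, which may be much smaller, but start from individual linear statistics of determinantal processes. Our bound treats all convex functions and retains the true covariance. It is dimension-free under a resistance condition, and we do not know whether that condition can be removed.

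Section~\ref{sec:Def} contains the definitions and Section~\ref{sec:Main} the main results, which are proved in Section~\ref{sec:Proof}. Section~\ref{sec:SR} treats negatively dependent counts, and Section~\ref{sec:Ex} gives examples. Two routine lemmas are collected in Appendix~\ref{sec:Aux}.

\section{Sub-Poisson random vectors}
\label{sec:Def}

Throughout, $Y$ is a symmetric infinitely divisible vector in $\R^n$ with bounded jumps. This means that
\begin{equation}
\label{eq:Lambda}
 \Lambda(a) = \log \E e^{\ip aY}
 = \tfrac12 \ip a{Ba} + \int \big(\cosh\ip ax - 1\big)\,\nu(dx),
\end{equation}
where $B$ is positive semidefinite and $\nu$ is a symmetric measure on $\R^n\setminus\{0\}$ with bounded support and $\int|x|^2\,\nu(dx)<\infty$. The points of the support of $\nu$ are the \emph{jumps} of $Y$. The \emph{jump ratio} of $Y$ is the smallest $\kappa\ge0$ such that
\begin{equation}
\label{eq:kappa}
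 \ip ax^2 \le \kappa^2 \Var\ip aY
 \qquad\text{for all $a\in\R^n$ and all jumps $x$.}
\end{equation}
It is finite, it does not increase under linear maps, and it vanishes for Gaussian $Y$.

A centered random vector $X$ is called \emph{sub-Poisson with proxy $Y$} if
\begin{equation}
\label{eq:SP}
 \E e^{\ip aX} \le e^{\Lambda(a)} \qquad\text{for all $a\in\R^n$.}
\end{equation}
No independence, symmetry or integrality is required of $X$. The function $\Lambda$ is even, convex and nonnegative, and its power series shows that
\begin{equation}
\label{eq:scale}
 \Lambda(ca)\le c^2\Lambda(a) \qquad\text{for $|c|\le1$.}
\end{equation}

\begin{remark}
The scalar definition in \cite{LV} uses the envelope $\sigma^2\phi(|\lambda|)$ with $\phi(\lambda)=e^\lambda-1-\lambda$. Because
\[
 \cosh\lambda-1\le\phi(|\lambda|)\le2(\cosh\lambda-1)\le\cosh(\sqrt2\lambda)-1,
\]
it agrees with \eqref{eq:SP}, up to scaling $X$ by $\sqrt2$, when $Y$ is a symmetric Skellam variable with variance $\sigma^2$, that is, a difference of two independent Poisson variables with mean $\sigma^2/2$.
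\end{remark}

We write $X\lecx X'$ if $\E f(X)\le\E f(X')$ for all convex $f\colon\R^n\to\R$. Mutual information is denoted by $I(\cdot\,;\cdot)$ and relative entropy by $D(\cdot\,\|\,\cdot)$. The letter $C$ stands for a universal constant whose value may change between statements.

\section{Comparison inequalities}
\label{sec:Main}

The convex order implies the ordering of moment generating functions. Our main result is a converse.

\begin{theorem}
\label{the:Main}
Let $X$ be sub-Poisson with proxy $Y$.
\begin{enumerate}
\item[\rm(i)] If $Y$ has jump ratio $\kappa$, then $X\lecx C(1+\kappa^2)\,Y$.
\item[\rm(ii)] Let $\Gamma$ be a centered Gaussian vector, independent of $Y$, such that
\begin{equation}
\label{eq:Gamma}
 \ip ax^2\le\Var\ip a\Gamma \qquad\text{for all $a\in\R^n$ and all jumps $x$.}
\end{equation}
Then $X\lecx C\,(Y+\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case $\kappa=0$ is the sub-Gaussian theorem of \cite{vH}. Example~\ref{exa:Skellam} shows that the factor in (i) must grow at least linearly in $\kappa$. We do not determine its exact order.
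\end{remark}

Let $\rho$ be a finitely supported probability measure on $\R^n$, and let $T$ have law $\rho$. Following \cite{Liu,vH}, we work with Fernique's functional
\[
 F(X,\rho)=\sup\E\ip TX,
\]
where the supremum is over all couplings of $T$ and $X$. Its basic properties are listed in Lemma~\ref{the:F}. For $\beta>0$, define
\[
 r(\beta)=\inf_S\big\{I(T;S)+\E\Lambda\big(\beta(T-S)\big)\big\},
 \qquad
 R(\rho)=\sum_{j\in\Z}2^{-j}r(2^j),
\]
where $S$ ranges over finitely valued random vectors coupled with $T$. The choices $S=T$ and $S=0$ show that $r$ is bounded and that $r(\beta)=O(\beta^2)$ as $\beta\to0$. Hence $R(\rho)<\infty$.

The next result is a majorising measure theorem in rate--distortion form. In contrast to the general decomposition theorem, it involves no separate positive process.

\begin{theorem}
\label{the:Sup}
If $Y$ has jump ratio $\kappa$, then for every finitely supported $\rho$,
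\[
 \frac{R(\rho)}{C(1+\kappa^2)}\le F(Y,\rho)\le 6R(\rho).
\]
Consequently, for every nonempty finite $\cT\subset\R^n$, the same bounds relate $\E\max_{t\in\cT}\ip tY$ to the supremum of $R(\rho)$ over the probability measures on $\cT$.
\end{theorem}

Theorem~\ref{the:Main} transfers convex moment bounds from $Y$ to $X$. For instance, it gives a Bennett-type inequality for suprema.

\begin{corollary}
Let $X$ be sub-Poisson with proxy $Y$, and let $K$ be the factor in Theorem~\ref{the:Main}(i). Let $\cT$ be a nonempty finite set such that $|\ip tx|\le1$ and $\Var\ip tY\le\sigma^2$ for all $t\in\cT$ and all jumps $x$. Then, with $m=\E\max_{t\in\cT}\ip tY$,
\[
 \log\E\exp\Big(\frac\lambda K\max_{t\in\cT}\ip tX\Big)
 \le\lambda m+(\sigma^2+2m)\,\phi(\lambda)
 \qquad\text{for all $\lambda\ge0$.}
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{the:Main} it suffices to prove the bound with $Y$ in place of $X/K$. If $Y$ is replaced, also in the definition of $m$, by a sum of i.i.d.\ centered vectors $\xi_k$ with $|\ip t{\xi_k}|\le1$, this is Bousquet's inequality \cite[Theorem 12.5]{BLM}. When $B=0$ and $\nu$ is finite, take $N$ summands with law $\nu/N+(1-\nu(\R^n)/N)\delta_0$ and let $N\to\infty$. The general case follows from Lemma~\ref{the:Approx}. Both approximations preserve the covariance, so the expected maxima converge, and Fatou's lemma applies to the left side.
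\end{proof}

\section{Rate--distortion bounds}
\label{sec:Proof}

\subsection{Chaining}

If $X$ is sub-Poisson with proxy $Y$ and $A$ is a bounded random vector coupled with $X$, then
\begin{equation}
\label{eq:DV}
 \E\ip AX\le I(A;X)+\E\Lambda(A).
\end{equation}
This is the Donsker--Varadhan inequality for the function $\ip ax-\Lambda(a)$, whose exponential has mean at most one under the product of the marginal laws. It yields the following bound, in the spirit of \cite{Liu}.

\begin{proposition}
\label{the:Upper}
If $X$ is sub-Poisson with proxy $Y$, then $F(X,\rho)\le6R(\rho)$.
\end{proposition}

\begin{proof}
Fix a coupling of $T$ and $X$. Let $S_{-m},\dots,S_m$ be finitely valued vectors with $S_{-m}=0$ and $S_m=T$, chosen to be conditionally independent of each other and of $X$ given $T$. Denote $b_j=I(T;S_j)+\E\Lambda(2^j(T-S_j))$ and $A_j=2^{j-1}(S_{j+1}-S_j)$. Conditional independence and convexity give
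\begin{align*}
 I(A_j;X)&\le I(T;S_j)+I(T;S_{j+1}),\\
 \Lambda(A_j)&\le\tfrac12\Lambda\big(2^j(T-S_j)\big)+\tfrac12\Lambda\big(2^j(T-S_{j+1})\big).
\end{align*}
By \eqref{eq:scale} and \eqref{eq:DV},
\[
 \E\ip TX=\sum_{j=-m}^{m-1}2^{1-j}\,\E\ip{A_j}X\le\sum_{j=-m}^{m-1}2^{1-j}(b_j+b_{j+1}).
\]
Here $b_{-m}=O(4^{-m})$ and $b_m$ is the entropy of $\rho$. The claim follows by optimising over the remaining $S_j$ and letting $m\to\infty$.
\end{proof}

\subsection{Gibbs and Gaussian couplings}

We bound $R(\rho)$ by two mutual informations that can be summed over scales. For $s>0$ and a function $u$ on the support of $\rho$ with $\sum_t\rho(t)u(t)=0$, define
\begin{equation}
\label{eq:Gibbs}
 \Phi_{s,u}(y)=\log\sum_t\rho(t)e^{s\ip ty-u(t)},
 \qquad
 \pi_{s,u}(t\mid y)=\rho(t)e^{s\ip ty-u(t)-\Phi_{s,u}(y)}.
\end{equation}
We call such functions $u$ \emph{potentials}. Note that
\begin{equation}
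\label{eq:coercive}
 \Phi_{s,u}(y)\ge\max_t(-u(t))+\min_t\log\rho(t)-s|y|\max_t|t|.
\end{equation}
Hence $\E\Phi_{\beta,u}(Y)$ attains its minimum over the potentials. At a minimiser, the first-order condition reads $\E\pi_{\beta,u}(t\mid Y)=\rho(t)$. Sampling $T$ from $\pi_{\beta,u}(\cdot\mid Y)$ therefore couples $T\sim\rho$ with $Y$. We call this the \emph{Gibbs coupling}, and denote its mutual information by $h(\beta)$.

Further, let $g(\beta)=I(T;\beta T+G)$, where $G$ is a standard Gaussian vector independent of $T$. The bound for $g$ below adapts an argument of Zadik \cite{Zadik} to a prescribed law $\rho$; see also \cite{LZ}.

\begin{lemma}
\label{the:Sums}
We have
\[
 \sum_{j\in\Z}2^{-j}h(2^j)\le2F(Y,\rho),
 \qquad
 \sum_{j\in\Z}2^{-j}g(2^j)\le4F(G,\rho).
\]
\end{lemma}

\begin{proof}
Let $u$ be the minimiser above. By the Gibbs variational principle applied conditionally on $Y$, every coupling satisfies $\beta\E\ip TY-I(T;Y)\le\E\Phi_{\beta,u}(Y)$, with equality for the Gibbs coupling. Thus the Gibbs coupling attains
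\[
 f(\beta)=\max\big\{\E\ip TY-I(T;Y)/\beta\big\}\in[0,F(Y,\rho)].
\]
Using it as a competitor at $2\beta$ gives $f(2\beta)\ge f(\beta)+h(\beta)/(2\beta)$. The first bound follows by telescoping.

For the second bound, denote
\[
 m(\beta)=\E\big|T-\E[T\mid\beta T+G]\big|^2,
 \qquad
 H(\beta)=F(\beta T+G,\rho)-\beta\,\E|T|^2.
\]
Then $H\ge0$ and $H(0)=F(G,\rho)$. Let $T'\sim\rho$ be optimally coupled with $\beta T+G$, and conditionally independent of $(T,G)$ given $\beta T+G$. For $0\le\alpha<\beta$,
\begin{align*}
 H(\alpha)&\ge\E\ip{T'}{\alpha T+G}-\alpha\,\E|T|^2\\
 &=H(\beta)+\tfrac12(\beta-\alpha)\,\E|T-T'|^2
 \ge H(\beta)+\tfrac12(\beta-\alpha)\,m(\beta).
\end{align*}
Since $m$ is nonincreasing, Riemann sums give $\int_0^\infty m\le2F(G,\rho)$. The I--MMSE formula \cite{GSV} states that $g(\beta)=\int_0^\beta\alpha\,m(\alpha)\,d\alpha$. By the monotonicity of $g$ and Fubini's theorem,
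\[
 \sum_j2^{-j}g(2^j)\le2\int_0^\infty\frac{g(\beta)}{\beta^2}\,d\beta
 =2\int_0^\infty m(\alpha)\,d\alpha\le4F(G,\rho).\qedhere
\]
\end{proof}

\subsection{Growth between consecutive scales}

The following estimate is the main step of the proof.

\begin{proposition}
\label{the:Step}
Assume that $B=0$ and that $\nu$ is finite and supported in the Euclidean unit ball. Then for all $\beta>0$,
\[
 r(\beta/4)\le r(\beta/8)+g(\beta)+2^{22}\,h(\beta).
\]
\end{proposition}

We first construct an observation that locates $T$ in the directions of most jumps. For a random element $O$ coupled with $T$, write
\[
 w_x(O)=\E\Big[\cosh\big(\tfrac12\ip{T-\E[T\mid O]}x\big)-1\Bigm| O\Big].
\]

\begin{lemma}
\label{the:Local}
Assume that $B=0$, that $\nu$ is finite, and that $\rho$ has mean zero. Let $0<\theta\le1$, let $u_0$ be a potential, and denote $V=-\theta^{-1}\log\E e^{-\theta\Phi_{1,u_0}(Y)}$. Then $T\sim\rho$ can be coupled with a random vector $O$ so that
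\[
 I(T;O)+\int\E\big[1\wedge w_x(O)\big]\,\nu(dx)
 \le60\big(V+\theta^{-1}\E\Lambda(\theta T)\big).
\]
\end{lemma}

\begin{proof}
Let $(Y_s)_{s\ge0}$ be a compound Poisson process with L\'evy measure $\nu$, and define
\[
 v(s,u)=-\theta^{-1}\log\E e^{-\theta\Phi_{s,u}(Y_s)}.
\]
The parameter $s$ appears both as an inverse temperature and as time. Since $Y_s$ has all exponential moments, $v$ is continuously differentiable. Jensen's inequality and the centering of $\rho$ and $u$ give $\Phi_{s,u}\ge0$, and hence $v\ge0$.

By \eqref{eq:coercive}, the function $v(s,u)-2Vs$ attains its minimum over $s\in[\frac12,1]$ and all potentials $u$. It is at least $-V$ when $s=\frac12$, and equals $-V$ at $(1,u_0)$. We may therefore fix a minimiser $(s,u)$ with $s>\frac12$, and then
\begin{equation}
\label{eq:deriv}
 \partial_sv(s,u)\le2V.
\end{equation}

Abbreviate $\Phi=\Phi_{s,u}$. Let $O$ have density proportional to $e^{-\theta\Phi}$ with respect to the law of $Y_s$, and sample $T$ from $\pi_{s,u}(\cdot\mid O)$. The first-order condition in $u$ says that $T$ has law $\rho$. Differentiating in both occurrences of $s$ gives
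\begin{equation}
\label{eq:two}
 \partial_sv(s,u)=\E\ip TO+\int\E\,q\big(\Phi(O+x)-\Phi(O)\big)\,\nu(dx),
 \qquad q(z)=\frac{1-e^{-\theta z}}\theta.
\end{equation}
By \eqref{eq:Gibbs}, $I(T;O)=s\,\E\ip TO-\E\Phi(O)$. Since $\Phi\ge0$ and $s\le1$, it follows that
\begin{equation}
\label{eq:first}
 \E\ip TO\ge I(T;O).
\end{equation}

To bound the integral in \eqref{eq:two}, fix $x$ and put $a=s\ip{\E[T\mid O]}x$. Then
\[
 \Phi(O\pm x)-\Phi(O)=\pm a+\psi_\pm,
 \qquad
 \psi_\pm=\log\E\big[e^{\pm s\ip{T-\E[T\mid O]}x}\bigm|O\big]\ge0.
\]
Let $\psi=1\wedge\max(\psi_+,\psi_-)$. We claim that
\begin{equation}
\label{eq:q}
 q(a+\psi_+)+q(-a+\psi_-)\ge e^{-2}\psi-\frac3\theta\big(\cosh(\theta a)-1\big).
\end{equation}
Indeed, $q$ is increasing and $q(a)+q(-a)=-\frac2\theta(\cosh(\theta a)-1)$. If $|\theta a|\le1$, then $q'\ge e^{-2}$ on both $[a,a+1]$ and $[-a,-a+1]$, which gives \eqref{eq:q}. If $|\theta a|>1$, then $e^{-2}\psi\le\cosh(\theta a)-1$, which also gives \eqref{eq:q}.

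Because $s\ge\frac12$, we have $w_x(O)\le e^{\max(\psi_+,\psi_-)}-1$, and therefore $1\wedge w_x(O)\le2\psi$. Moreover, $\E\cosh(\theta a)\le\E\cosh(\theta\ip Tx)$ by Jensen's inequality. Combining \eqref{eq:deriv}--\eqref{eq:q} and using the symmetry of $\nu$, we obtain
\[
 I(T;O)+\frac1{4e^2}\int\E\big[1\wedge w_x(O)\big]\,\nu(dx)
 \le2V+\frac3{2\theta}\,\E\Lambda(\theta T).
\]
The claim follows because $8e^2<60$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{the:Step}]
Replacing $T$ by $\beta T$, we may assume that $\beta=1$. Fix $\theta=2^{-15}$ and a finitely valued vector $S$ coupled with $T$. Denote $\tilde T=T-\E[T\mid S]$.

(i) \emph{Conditional free energies.} Let $(T,Y)$ be the Gibbs coupling at $\beta=1$, with potential $u$, and let $S$ and $Y$ be conditionally independent given $T$. Then $I(T,S;Y)=h(1)$. For each value $z$ of $S$,
\[
 \pr(T=t\mid S=z,\,Y=y)\ \propto\ \pr(T=t\mid S=z)\,e^{\ip ty-u(t)}.
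\]
Thus, given $S=z$, the conditional law of $\tilde T$ given $Y$ has the form \eqref{eq:Gibbs} with $s=1$. The prior is the law $\rho_z$ of $\tilde T$ given $S=z$, which has mean zero, and the potential is a translate of $u$ minus its conditional mean. Let $\Phi_z$ be the corresponding function in \eqref{eq:Gibbs}. Then
\[
 \E[\Phi_z(Y)\mid S=z]=\E[\ip{\tilde T}Y\mid S=z]-I(T;Y\mid S=z)
 \le\E[\ip{\tilde T}Y\mid S=z].
\]
Let $P$ be the law of $Y$, and $P_z$ its law given $S=z$. By the Donsker--Varadhan inequality,
\[
 V_z:=-\theta^{-1}\log\int e^{-\theta\Phi_z}\,dP
 \le\int\Phi_z\,dP_z+\theta^{-1}D(P_z\,\|\,P).
\]
Averaging over $z$, and applying \eqref{eq:DV} to $\theta\tilde T$ and $Y$, gives
\begin{equation}
\label{eq:VS}
 \E V_S\le\E\ip{\tilde T}Y+\theta^{-1}I(S;Y)
 \le\theta^{-1}\big(2h(1)+\E\Lambda(\theta\tilde T)\big).
\end{equation}

(ii) \emph{A Poisson observation.} We now discard $Y$ and apply Lemma~\ref{the:Local} to each $\rho_z$. This extends $(T,S)$ to a triple $(T,S,O)$ which, by \eqref{eq:VS}, satisfies
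\[
 I(T;O\mid S)+\int\E\big[1\wedge w_x(S,O)\big]\,\nu(dx)
 \le\frac{120}\theta\big(h(1)+\E\Lambda(\theta\tilde T)\big).
\]
Since $\tilde T=(T-S)-\E[T-S\mid S]$, convexity and \eqref{eq:scale} imply that
\[
 \E\Lambda(\theta\tilde T)\le\E\Lambda\big(2\theta(T-S)\big)
 \le256\,\theta^2\,\E\Lambda\big((T-S)/8\big).
\]
Write $U=(S,O)$. Because $120\cdot256\,\theta\le1$ and $120/\theta\le2^{22}$, we conclude that
\begin{equation}
\label{eq:U}
 I(T;U)+\int\E\big[1\wedge w_x(U)\big]\,\nu(dx)
 \le I(T;S)+\E\Lambda\big((T-S)/8\big)+2^{22}h(1).
\end{equation}

(iii) \emph{A Gaussian observation.} It remains to remove the truncation at one. Let $G$ be standard Gaussian and independent of $(T,U)$, and put $Z=T+G$. Let $T'$ be a conditionally independent copy of $T$ given $(U,Z)$. As $Z$ and $U$ are conditionally independent given $T$,
\begin{equation}
\label{eq:info}
 I(T;T')\le I(T;U,Z)\le I(T;U)+g(1).
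\end{equation}
The triples $(T',U,Z)$ and $(T,U,Z)$ have the same law. In particular, $G'=Z-T'$ is standard Gaussian and independent of $U$. We have the two representations
\[
 T-T'=(T-\E[T\mid U])-(T'-\E[T\mid U])=G'-G.
\]
Applying the convexity of $\cosh$ to each of them shows that for $|x|\le1$,
\[
 \E\big[\cosh\big(\tfrac14\ip{T-T'}x\big)-1\bigm|U\big]
 \le w_x(U)\wedge\big(e^{|x|^2/8}-1\big)\le1\wedge w_x(U).
\]
Integrating against $\nu$ and using \eqref{eq:U}--\eqref{eq:info}, we find that
\begin{align*}
 r(1/4)&\le I(T;T')+\E\Lambda\big((T-T')/4\big)\\
 &\le I(T;S)+\E\Lambda\big((T-S)/8\big)+g(1)+2^{22}h(1).
\end{align*}
The claim follows by taking the infimum over $S$.
\end{proof}

\begin{proposition}
\label{the:Lower}
For any $Y$ as in \eqref{eq:Lambda} and any centered Gaussian vector $\Gamma$ satisfying \eqref{eq:Gamma},
\[
 R(\rho)\le2^{26}F(Y,\rho)+32\,F(\Gamma,\rho).
\]
\end{proposition}

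\begin{proof}
By adding a small independent Gaussian vector and using Lemma~\ref{the:F}, we may assume that $\Gamma$ is nondegenerate. For an invertible matrix $A$, replacing $(Y,\Gamma,T)$ by $(AY,A\Gamma,A^{-\top}T)$ changes neither side. Hence we may assume that $\Gamma=G$, in which case \eqref{eq:Gamma} says that the jumps lie in the unit ball. Since $R(\rho)$ is monotone in $\Lambda$, Lemma~\ref{the:Approx} reduces the claim to the case where $B=0$ and $\nu$ is finite.

Apply Proposition~\ref{the:Step} with $\beta=2^j$, multiply by $2^{-j}$, and sum over $j\in\Z$. By Lemma~\ref{the:Sums},
\[
 \tfrac14R(\rho)\le\tfrac18R(\rho)+4F(G,\rho)+2^{23}F(Y,\rho).
\]
This proves the claim, because $R(\rho)$ is finite.
\end{proof}

\subsection{Absorbing the Gaussian term}

\begin{proposition}
\label{the:Gauss}
Let $G_Y$ be a centered Gaussian vector with the covariance of $Y$. If $Y$ has jump ratio $\kappa$, then $F(G_Y,\rho)\le5(1\vee\kappa)F(Y,\rho)$.
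\end{proposition}

\begin{proof}
After restricting to the range of the covariance matrix and changing coordinates, we may assume that $G_Y=G$. All jumps then satisfy $|x|\le K$, where $K=1\vee\kappa$.

Let $f$ be smooth and convex, with bounded derivatives of all positive orders. Let $\gamma_s$ be the density of $\sqrt s\,G$, and write $f_s=f*\gamma_s$. For a jump $x$, the function $k(y)=\ip x{\nabla^2f_s(y)x}$ is the convolution of a nonnegative function with $\gamma_s$. Since
\[
 \gamma_s(y+z)+\gamma_s(y-z)\ge2e^{-|z|^2/(2s)}\gamma_s(y),
\]
we have $k(y+z)+k(y-z)\ge k(y)$ whenever $|z|^2\le s$. Hence for $s\ge K^2$,
\[
 \frac{f_s(y+x)+f_s(y-x)}2-f_s(y)
 =\frac12\int_0^1(1-b)\big(k(y+bx)+k(y-bx)\big)\,db\ge\frac{k(y)}4.
\]
Let $(Y_\tau)$ be the L\'evy process with $Y_1=Y$, and let $\mathcal L$ be its generator. Because $B+\int xx^\top\nu(dx)$ is the identity matrix, the last inequality implies that $\mathcal Lf_s\ge\frac14\Delta f_s$. On the other hand, $\partial_sf_s=\frac12\Delta f_s$. Therefore $\E f_{K^2+(1-\tau)/2}(Y_\tau)$ is nondecreasing in $\tau\in[0,1]$.

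Comparing the endpoints, and approximating a general convex function by mollified maxima of affine functions, we obtain
\[
 \sqrt{K^2+1/2}\;G\lecx Y+KG,
\]
where $G$ is independent of $Y$. By Lemma~\ref{the:F}, $(\sqrt{K^2+1/2}-K)F(G,\rho)\le F(Y,\rho)$. The factor on the left is at least $1/(5K)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{the:Main} and~\ref{the:Sup}]
The vector $\Gamma=\kappa G_Y$ satisfies \eqref{eq:Gamma}. Propositions~\ref{the:Upper}, \ref{the:Lower} and~\ref{the:Gauss} thus give
\[
 F(X,\rho)\le6R(\rho)\le C(1+\kappa^2)F(Y,\rho)
\]
for all $\rho$. Theorem~\ref{the:Main}(i) follows by Lemma~\ref{the:F}. Theorem~\ref{the:Sup} follows by taking $X=Y$ and noting that $\E\max_{t\in\cT}\ip tY$ is the supremum of $F(Y,\rho)$ over the laws $\rho$ on $\cT$.

In the setting of Theorem~\ref{the:Main}(ii), both $Y$ and $\Gamma$ are dominated by $Y+\Gamma$ in the convex order. Propositions~\ref{the:Upper} and~\ref{the:Lower} then give $F(X,\rho)\le CF(Y+\Gamma,\rho)$, and Lemma~\ref{the:F} completes the proof.
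\end{proof}

\section{Negatively dependent counts}
\label{sec:SR}

\subsection{Poisson dipole fields}

A bounded random vector $X$ with nonnegative integer coordinates is called \emph{strongly Rayleigh} if its generating polynomial $\E\prod_{i=1}^nz_i^{X_i}$ is \emph{stable}, that is, nonzero whenever all $z_i$ have positive imaginary part. Examples include determinantal measures with Hermitian kernels, random spanning trees, and independent Bernoulli variables conditioned on their sum \cite{BBL}.

Let $m$ be the degree of the generating polynomial, and put $X_0=m-\sum_{i=1}^nX_i$. For distinct $i,j\in\{0,\dots,n\}$, denote $c_{ij}=-\Cov(X_i,X_j)$. These numbers are nonnegative, as the proof below also shows. The \emph{dipole field} of $X$ is
\begin{equation}
\label{eq:dipole}
 Y=\sum_{0\le i<j\le n}N_{ij}\,(e_i-e_j),
\end{equation}
where $e_0=0$, the vectors $e_1,\dots,e_n$ form the standard basis, and the $N_{ij}$ are independent symmetric Skellam variables with variances $c_{ij}$. Because $X_0+\dots+X_n$ is constant,
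\[
 \Var\ip aX=\sum_{i<j}c_{ij}(a_i-a_j)^2=\Var\ip aY,
 \qquad\text{where } a_0=0.
\]
Thus $X$ and $Y$ have the same covariance. By \eqref{eq:kappa} and the Dirichlet principle, the jump ratio of $Y$ is given by
\begin{equation}
\label{eq:res}
 \kappa^2=\max\{R_{\rm eff}(i,j)\colon c_{ij}>0\},
\end{equation}
where $R_{\rm eff}$ is the effective resistance in the network with conductances $c_{ij}$, and an empty maximum is zero.

\begin{theorem}
\label{the:SR}
Let $X$ be strongly Rayleigh with dipole field $Y$. Then $(X-\E X)/\sqrt2$ is sub-Poisson with proxy $Y$. Consequently, with $\kappa$ given by \eqref{eq:res},
\[
 X-\E X\lecx C(1+\kappa^2)\,Y.
\]
\end{theorem}

\begin{proof}
The homogenisation $p(z)=\E\prod_{i=0}^nz_i^{X_i}$ is stable by \cite[Theorem 4.5]{BBL}. Hence $s\mapsto p(s\mathbf1+z)$ has only real roots for every $z\in\R^{n+1}$, and $p(\mathbf1)=1$. By the Helton--Vinnikov theorem, in the form of the Lax conjecture \cite{LPR}, for any $x,y\in\R^{n+1}$ there are real symmetric $m\times m$ matrices $M,N$ such that
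\[
 p(s\mathbf1+ux+vy)=\det(sI+uM+vN)\qquad\text{for all $s,u,v$.}
\]
Applying $-\partial_u\partial_v\log$ to both sides at $(s,u,v)=(1,0,0)$ gives
\begin{equation}
\label{eq:trace}
 \tr MN=\sum_ix_iy_i\,\E X_i-\sum_{i,j}x_iy_j\Cov(X_i,X_j).
\end{equation}
If $x$ has nonnegative coordinates, then $p(s\mathbf1+x)>0$ for $s>0$, so $M$ is positive semidefinite. The same holds for $y$ and $N$. Taking $x$ and $y$ to be distinct coordinate vectors of $\R^{n+1}$ confirms that $c_{ij}\ge0$.

Now take $x_i=e^{a_i}$ and $y_i=e^{-a_i}$, with $a_0=0$. The means in \eqref{eq:trace} sum to $m$ and the covariances sum to zero. Therefore
\[
 \tr MN-m=2\sum_{i<j}c_{ij}\big(\cosh(a_i-a_j)-1\big)=2\Lambda(a).
\]
The eigenvalues $\lambda$ of $MN$ are nonnegative and satisfy $\lambda\le e^{\lambda-1}$. Together with Jensen's inequality, this yields
\[
 \E e^{\ip a{X-\E X}}\le\E e^{\ip aX}\,\E e^{-\ip aX}=\det MN\le e^{2\Lambda(a)}.
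\]
The first claim follows from \eqref{eq:scale}, and the second from Theorem~\ref{the:Main}.
\end{proof}

Recall that a normed space has type $2$ with constant $\tau$ if $\E\|\sum_k\varepsilon_kv_k\|^2\le\tau^2\sum_k\|v_k\|^2$ for all finite sequences $(v_k)$ and independent random signs $\varepsilon_k$. In such spaces the scalar variance formula survives as an inequality.

\begin{corollary}
In the setting of Theorem~\ref{the:SR}, let $v_1,\dots,v_n$ belong to a space of type $2$ with constant $\tau$, and put $v_0=0$. Then
\[
 \E\Big\|\sum_{i=1}^n(X_i-\E X_i)v_i\Big\|^2
 \le C(1+\kappa^2)^2\,\tau^2\sum_{i<j}c_{ij}\|v_i-v_j\|^2.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{the:SR} it suffices to bound $\E\|\sum_{i<j}N_{ij}(v_i-v_j)\|^2$. Each $N_{ij}$ is a sum of a Poisson number, with mean $c_{ij}$, of independent signs. Condition on these numbers and apply the definition of type.
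\end{proof}

\subsection{Stationary fields}

Let $(X_z)_{z\in\Z^d}$ be a stationary $\{0,1\}$-valued field whose finite marginals are strongly Rayleigh, and write $k(z)=\Cov(X_w,X_{w+z})$. The nonnegativity of the conductances in finite windows shows that $k(z)\le0$ for $z\ne0$ and $\sum_{z\ne0}|k(z)|\le k(0)$. Hence the field has a spectral density, which satisfies
\begin{equation}
\label{eq:spec}
 \hat k(\omega)=\sum_zk(z)\cos\ip\omega z\ge\sum_{z\ne0}|k(z)|\big(1-\cos\ip\omega z\big).
\end{equation}
Let $J=\int\hat k(\omega)^{-1}\,d\omega$, where $d\omega$ is the uniform probability measure on the torus $(\R/2\pi\Z)^d$.

\begin{corollary}
\label{the:Stat}
If $J<\infty$, then for every finite $W\subset\Z^d$ the restriction $X_W$ and its dipole field $Y_W$ satisfy
\[
 X_W-\E X_W\lecx C(1+J)\,Y_W.
\]
The condition $J<\infty$ holds whenever $\{z\colon k(z)\ne0\}$ spans a subspace of dimension at least three.
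\end{corollary}

\begin{proof}
Let $a$ be supported in $W$, with Fourier transform $\hat a$. By the Cauchy--Schwarz inequality,
\[
 \max_za_z^2\le\Big(\int|\hat a|\Big)^2\le J\int|\hat a|^2\,\hat k=J\Var\ip a{X_W}.
\]
Hence $\kappa^2\le4J$, and Theorem~\ref{the:SR} applies.

Suppose that $k$ is nonzero at linearly independent points $z_1,z_2,z_3$. For uniform $\omega$, the angles $\ip\omega{z_l}$ are independent and uniform. Since $1/\sum_{l=1}^3(1-\cos\alpha_l)$ is integrable over the three-dimensional torus, \eqref{eq:spec} implies that $J<\infty$.
\end{proof}

\section{Examples}
\label{sec:Ex}

\begin{example}[Skellam distribution]
\label{exa:Skellam}
Let $Y$ be a symmetric Skellam variable with variance $\sigma^2>0$, so that $\kappa=1/\sigma$. A centered Gaussian variable $X$ with variance $\sigma^2$ is sub-Poisson with proxy $Y$. Here $\E|X|=\sigma\sqrt{2/\pi}$, whereas $\E|Y|\le\E Y^2=\sigma^2$. Hence $X\lecx KY$ with $K\ge0$ forces $K\ge\kappa\sqrt{2/\pi}$. Neither the dependence on $\kappa$ in Theorem~\ref{the:Main}(i) nor the Gaussian term in Theorem~\ref{the:Main}(ii) can be omitted.
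\end{example}

\begin{example}[Isotropic samples]
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ symmetric vectors in $\R^n$ with identity covariance and $|\xi_k|\le b\sqrt n$. Let $Y$ be the corresponding sum with a Poisson number of terms of mean $N$. Any centered $X$ whose moment generating function is bounded by that of $\sum_k\xi_k$ is sub-Poisson with proxy $Y$. Since $\kappa^2\le b^2n/N$, the comparison holds with a universal constant once $N\ge b^2n$. The L\'evy measure need not have any atoms.
\end{example}

\begin{example}[Degrees in sparse networks]
Let $n\ge3$ and $Y=\sum_{1\le i<j\le n}N_{ij}(e_i+e_j)$, with independent symmetric Skellam variables $N_{ij}$ of variance $p>0$. This is the degree vector of a signed Poisson multigraph. Because $\Var\ip aY\ge p(n-2)|a|^2$, we have $\kappa^2\le2/(p(n-2))$. Thus every vector with proxy $Y$ is dominated by a universal multiple of $Y$ for all $p\ge1/n$, although the edge variances may tend to zero.
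\end{example}

\begin{example}[Lattice Fermi gas]
Let $d\ge2$, and let $A$ be a ball of radius in $(0,\pi)$ in the torus. Consider the determinantal process on $\Z^d$ with kernel $\int_Ae^{i\ip\omega{z-w}}\,d\omega$. Its spectral density $\hat k(\omega)$ is the measure of $A\setminus(A+\omega)$, which is of order $|\omega|$ near the origin and positive elsewhere. Hence $J<\infty$, and Corollary~\ref{the:Stat} applies with a constant depending only on $A$. For weights $a_z=f(z/L)$, with $f\ne0$ smooth and compactly supported, the dipole field gives a variance of order $L^{d-1}$. A comparison with independent sites would give order $L^d$.
\end{example}

\appendix

\section{Auxiliary results}
\label{sec:Aux}

The second part of the following lemma is the observation underlying \cite{vH}.

\begin{lemma}
\label{the:F}
Let $X$ and $X'$ be integrable random vectors.
\begin{enumerate}
\item[\rm(i)] $F(cX,\rho)=cF(X,\rho)$ for $c\ge0$. For any coupling of $X$ and $X'$,
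\begin{gather*}
 F(X+X',\rho)\le F(X,\rho)+F(X',\rho),\\
 |F(X,\rho)-F(X',\rho)|\le\E|X-X'|\max_{t\colon\rho(t)>0}|t|.
\end{gather*}
\item[\rm(ii)] $X\lecx X'$ if and only if $F(X,\rho)\le F(X',\rho)$ for all finitely supported $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Homogeneity is clear. The inequalities in (i) hold because a coupling of $T$ with $X$, $X'$ or $X+X'$ extends to a coupling of $T$ with $(X,X')$.

If $X\lecx X'$, then Strassen's theorem \cite{Str} provides a coupling with $\E[X'\mid X]=X$. Choosing $T$ conditionally independent of $X'$ given $X$ gives $\E\ip TX=\E\ip T{X'}$, so $F(X,\rho)\le F(X',\rho)$. Conversely, let $f(x)=\max_{t\in\cT}(\ip tx+b(t))$ with $\cT$ finite, and let $\rho$ be the law of a maximiser at $X$. Then
\[
 \E f(X)\le F(X,\rho)+\int b\,d\rho\le F(X',\rho)+\int b\,d\rho\le\E f(X').
\]
Every convex function on $\R^n$ is an increasing limit of such functions.
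\end{proof}

\begin{lemma}
\label{the:Approx}
Let $Y$ be as in \eqref{eq:Lambda}. For each $\delta>0$ there is a symmetric compound Poisson vector $Y^\delta$ with the covariance of $Y$ such that $\log\E e^{\ip a{Y^\delta}}\ge\Lambda(a)$ for all $a$, and every jump of $Y^\delta$ is a jump of $Y$ or has norm $\delta$. As $\delta\to0$, we have $Y^\delta\to Y$ in distribution and $F(Y^\delta,\rho)\to F(Y,\rho)$.
\end{lemma}

\begin{proof}
Move each jump $x$ with $0<|x|<\delta$ to $\delta x/|x|$, and multiply its rate by $|x|^2/\delta^2$. Write $B=\sum_kb_kv_kv_k^\top$ with unit vectors $v_k$ and $b_k\ge0$, and replace the Gaussian part by jumps $\pm\delta v_k$, each of rate $b_k/(2\delta^2)$. The resulting L\'evy measure is finite and the covariance is unchanged. The moment generating function does not decrease, because $(\cosh s-1)/s^2$ is increasing in $|s|$ and at least $\frac12$.

At each fixed argument, the characteristic exponents of $Y^\delta$ and $Y$ differ by $O(\delta^2)$. This gives convergence in distribution. As the second moments are bounded, the convergence also holds in the $1$-Wasserstein distance, and Lemma~\ref{the:F}(i) applies.
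\end{proof}

\end{document}
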